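# Taking turns at nonconvexity: Polynomial complexity for constrained minimax problems under a curvature balance

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify a tractable class of nonconvex-nonconcave minimax problems that needs neither a Minty-type solution nor a player whose problem is globally convex. Each player has a least curvature at each point, and we require only that no distribution over points makes both of these negative on average. For a payoff with Lipschitz gradient, convex regularizers and a bounded domain, a deterministic first-order method then finds an $\varepsilon$-stationary point with dimension-free polynomial complexity. If the sum of the two curvatures is uniformly positive, $O(\varepsilon^{-4})$ oracle calls suffice. The class contains the convex-concave, nonconvex-concave and convex-nonconcave problems. It also allows the nonconvex player to change from one region to another. With a known lower bound, this determines which convex cones of curvature pairs containing the convex-concave case are tractable. Excluding simultaneous nonconvexity at almost every point, without averaging, is not enough. A variant covers cohypomonotone problems with $\rho>-1/L$ on bounded domains, as well as an example that has limit cycles and violates the weak Minty condition for every parameter.

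## 1 Introduction

Gradient descent-ascent and its relatives can be attracted to limit cycles in smooth minimax problems (Hsieh et al., 2021). The difficulty extends to all algorithms. Finding an approximate stationary point is PPAD-hard (Daskalakis et al., 2021; Bernasconi & Castiglioni, 2026) and requires exponentially many gradient queries (Bernasconi et al., 2026). The question is therefore which structures make the problem tractable.

Two answers have received most of the attention. In the first, one fixed player has a convex problem everywhere and can be eliminated. In the second, all gradients are controlled relative to one solution. The main example is the weak Minty variational inequality (MVI) of Diakonikolas et al. (2021), under which Pethick et al. (2022) showed that an extragradient method escapes limit cycles even with constraints.

Both answers are restrictive. The first fails once each player is nonconvex somewhere. The second fails, for every value of its parameter, once there are two nondegenerate interior stationary points (Lemma A.2). It therefore excludes even most multimodal minimization problems.

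We give a third answer. Both players may be nonconvex, in any number of directions, provided that at each point the negative curvature of one is offset by positive curvature of the other. Equivalently, the usual monotonicity inequality is required only when the two players move equally far.

**Contributions.** Throughout, the payoff has a Lipschitz gradient and the regularizers are convex.

1. We propose a method that maintains a chain of forward-backward steps, which the two players traverse in opposite directions. It needs $O(\varepsilon^{-4})$ oracle calls if the curvature balance holds with a positive margin and the initial duality gap is finite (Theorem 3.1).

2. On bounded domains we remove the margin and any dependence on how the players are scaled. The complexity is polynomial and dimension-free whenever the players cannot both be nonconvex on average (Theorem 3.2).

3. Every convex cone of curvature pairs that contains the convex-concave case is tractable, except the cone that imposes no condition. In contrast, it does not suffice that some player is strongly convex at almost every point (Theorem 3.3). Both negative statements use the lower bound of Bernasconi et al. (2026).

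4. On bounded domains we also allow a negative parameter $\rho\in(-1/L,0)$ (Theorem 4.1). The resulting class contains the $\rho$-comonotone minimax problems. It also contains a problem with limit cycles and no weak Minty point (Example 4).

**Related work.** The weak MVI range $\rho>-1/2L$ of Pethick et al. (2022) was extended to $\rho>-1/L$ by Alacaoglu et al. (2024), who treat cohypomonotone problems in the same range. Anagnostides et al. (2025) give an ellipsoid method under the Minty condition. Our class is incomparable with the weak MVI class.

Nonconvex-concave problems admit much faster methods than ours (Lin et al., 2020; Pan et al., 2026). Zheng et al. (2023) handle either orientation with one algorithm, and Grimmer et al. (2023) treat one-sided interaction dominance. In these works the well-behaved player is the same throughout the domain. We know of no earlier polynomial bound when the curvature balance holds with changing roles.

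Related conditions appear in dynamical systems. When a single constant separates the spectra of $\nabla^2_{xx}\varphi$ and $\nabla^2_{yy}\varphi$, the descent-ascent flow has a Lyapunov function of the type found by Brayton & Moser (1964). For minimax problems, the Euclidean area-contraction criterion of Smith (1986) and Li & Muldowney (1995) implies our condition, but it allows only one direction of negative curvature at each point. Our condition says that the joint flow $\dot z=-\nabla\varphi(z)$ preserves a quadratic cone, an idea familiar from inertial manifolds (Mallet-Paret & Sell, 1988) and dominance theory (Forni & Sepulchre, 2019).

Penalizing the defect of a discretized trajectory recalls the minimum action method (E et al., 2004). The analysis also uses the saddle envelope (Attouch & Wets, 1983; Grimmer et al., 2023). The new step is a rule for where to repair and lengthen the trajectory.

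## 2 Problem formulation and preliminaries

We consider
$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}}\ \mathcal L(x,y):=\varphi(x,y)+g(x)-h(y).\tag{2.1}$$
Write $z=(x,y)$, $Fz=(\nabla_x\varphi(z),-\nabla_y\varphi(z))$, $Az=\partial g(x)\times\partial h(y)$ and $T=A+F$. A point $z$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,Tz)\le\varepsilon$. An *oracle call* evaluates $F$ once and one proximal map of each of $g$ and $h$. In particular it gives access to $J_{\gamma A}=(\mathrm{id}+\gamma A)^{-1}=(\operatorname{prox}_{\gamma g},\operatorname{prox}_{\gamma h})$.

**Assumption I.**

1. The functions $g,h$ are proper, lower semicontinuous and convex, and $C:=\operatorname{cl}(\operatorname{dom}g\times\operatorname{dom}h)$ has nonempty interior.
2. The gradient $\nabla\varphi$ is $L$-Lipschitz on $C$.
3. The initial point $z^0\in\operatorname{dom}g\times\operatorname{dom}h$ has finite gap $\Delta:=\sup_y\mathcal L(x^0,y)-\inf_x\mathcal L(x,y^0)$.

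A set with empty interior can be treated inside its affine hull. The gap is automatically finite when $C$ is bounded.

Call a vector $(x,y)$ *balanced* if $\|x\|=\|y\|$.

**Assumption II (balanced monotonicity with margin $\mu\ge0$).** For all $z,z'\in C$ such that $z-z'$ is balanced,
$$\langle Fz-Fz',z-z'\rangle\ge\mu\|z-z'\|^2 .$$

Necessarily $\mu\le L$. The Hessian of $\varphi$ exists almost everywhere, and we define the *least curvatures* of the players by
$$c_x(z):=\lambda_{\min}\big(\nabla^2_{xx}\varphi(z)\big),\qquad c_y(z):=\lambda_{\min}\big(-\nabla^2_{yy}\varphi(z)\big).$$

**Lemma 2.1.** *Under Assumption I, Assumption II holds if and only if $c_x+c_y\ge2\mu$ almost everywhere on $C$. In that case, for all $z,z'\in C$,*
$$\langle Fz-Fz',z-z'\rangle\ge\mu\|z-z'\|^2-L\,\big|\|x-x'\|^2-\|y-y'\|^2\big|.\tag{2.2}$$

The assumption places no condition on $\nabla^2_{xy}\varphi$ beyond smoothness. It is preserved by sums of payoffs and by adding convex constraints or regularizers for either player.

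For comparison, the weak MVI asks for a zero $z^\star$ of $T$ with $\langle v,z-z^\star\rangle\ge\rho\|v\|^2$ for all $v\in Tz$. The operator $T$ is *$\rho$-comonotone* (cohypomonotone if $\rho<0$) when $\langle v-v',z-z'\rangle\ge\rho\|v-v'\|^2$ for all $v\in Tz$ and $v'\in Tz'$.

**Example 1 (one-sided problems).** Convex-concave problems satisfy Assumption II with $\mu=0$. A nonconvex, strongly concave problem satisfies it with $\mu>0$ after $y$ is rescaled. So does a strongly convex, nonconcave problem. The new cases are those in which $c_x$ and $c_y$ both take negative values.

**Example 2 (general operators).** For any $L$-Lipschitz map $\Gamma$, the operator $(x,y)\mapsto(\Gamma x,Ly)$ is monotone on balanced pairs. For general operators the assumption therefore admits the exponentially hard instances of Hirsch et al. (1989). The zero-sum structure of (2.1) is essential.

## 3 Running the players in opposite directions

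Fix a stepsize $\gamma$ and let
$$\hat z:=J_{\gamma A}(z-\gamma Fz),\qquad d(z):=z-\hat z .$$
A *chain* is a list of nodes $(z_i,\beta_i)\in C\times[0,1]$, $i=1,\dots,N$, where $N\ge3$ is odd and $\beta_i=1$ for even $i$. Node $i$ has residual $d_i=d(z_i)$ and output
$$\bar z_i=(\bar x_i,\bar y_i):=z_i-\beta_id_i .$$
Each node should receive its $x$ from the left neighbor and its $y$ from the right neighbor. Its *mismatch* is
$$e_i=(e_i^x,e_i^y):=z_i-(\bar x_{i-1},\bar y_{i+1}),\qquad \bar x_0:=x^0,\quad\bar y_{N+1}:=y^0 .$$

Suppose that all mismatches vanish, and read the chain from left to right. Then $x$ takes descent steps while $y$ undoes ascent steps, so both players lower $\mathcal L$. The total decrease is at most $\Delta$, so a long chain must contain a nearly stationary node. This holds for every minimax problem. The task is to build a long chain with small mismatches.

For a small $\kappa>0$, set $\omega_i=1$ for odd $i$ and $\omega_i=1-\kappa$ for even $i$. Define
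$$a_i=\omega_i\|e^x_i\|,\qquad b_i=\omega_i\|e^y_i\|,\qquad E_i=\sqrt{a_i^2+b_i^2},\qquad b_0=a_{N+1}=0 .$$

> **Algorithm 1 (Chain method).**
>
> **Parameters:** $\gamma=\mu/(6L^2)$, $\ \kappa=\gamma\mu/3$, $\ \alpha=\kappa/3$, $\ \eta=\gamma\varepsilon/2$, $\ \lambda=10^{-7}\eta^2$.
>
> **Initialize** with the nodes $((x^0,\hat y^0),0)$, $\ (z^0,1)$, $\ ((\hat x^0,y^0),0)$.
>
> **Repeat:**
> 1. If $\|d_i\|\le\eta$ for some $i$, **return** $\hat z_i$.
> 2. Let $t\le N$ be the largest index with $a_t\ge b_{t-1}$. Let $s$ be the odd element of $\{t,t+1\}$, and put $\tau=\lambda/\|d_s\|$.
> 3. *(Relax.)* If $E_t>\tau$, set $z_t\leftarrow z_t-\alpha e_t$. Otherwise, if $E_s>4\tau$, set $z_s\leftarrow z_s-\alpha e_s$.
> 4. *(Grow.)* If no node was moved, set $\beta_s\leftarrow\min\{1,\beta_s+\tau/\|d_s\|\}$. If this makes $\beta_s=1$, insert $((x_s,\hat y_s),0)$ immediately before node $s$ and $((\hat x_s,y_s),0)$ immediately after it.

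The index $t$ exists because $b_0=0$. All nodes remain in the convex product set $C$, and each iteration needs at most two oracle calls.

**Theorem 3.1.** *Suppose that Assumptions I and II hold with $\mu>0$. Then Algorithm 1 returns an $\varepsilon$-stationary point after*
$$O\Big(1+\Big(\frac L\mu\Big)^{6}\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{2}\Big)$$
*oracle calls, using $O(1+L^2\Delta/(\mu\varepsilon^2))$ nodes. The implied constants are absolute.*

The proof rests on the choice of $t$. The link between nodes $i-1$ and $i$ carries an $x$-mismatch $a_i$ and a $y$-mismatch $b_{i-1}$. Only the first kind exists at the left end, and only the second at the right end, so the dominant kind switches at some node. Relaxing that node is either a nearly balanced move, to which Assumption II applies, or so unbalanced that it reduces the total mismatch anyway. If the mismatch there is already small, the chain can be lengthened at little cost.

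### 3.1 A variant without margin or prescribed scaling

Assumption II depends on the relative scaling of $x$ and $y$. The following condition does not:
$$\text{no probability density on }C\text{ gives both }\ \mathbb E\,c_x<0\ \text{ and }\ \mathbb E\,c_y<0.\tag{3.1}$$
It holds under Assumption II. It also holds for all nonconvex-concave and all convex-nonconcave problems.

**Theorem 3.2.** *Suppose that Assumption I and (3.1) hold, that $C$ has diameter at most $D$, and that $\varepsilon\le LD$. A deterministic method, given $z^0,L,D,\varepsilon$, finds an $\varepsilon$-stationary point with*
$$O\Big(\Big(\frac{LD}{\varepsilon}\Big)^{9}\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)^{2}\Big)$$
*oracle calls. If Assumption II is known to hold with $\mu=0$, the exponent $9$ can be replaced by $6$.*

### 3.2 Lower bounds

Consider problems in which $g$ and $h$ are indicators of $[0,1]^m$. Call a class *tractable* if a deterministic algorithm finds an $\varepsilon$-stationary point with a number of queries to $(\varphi,\nabla\varphi)$ that is polynomial in $m,L,\Delta$ and $1/\varepsilon$.

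Bernasconi et al. (2026) show that general smooth problems on this domain require a number of queries exponential in $m$ or $1/\varepsilon$. We use only the consequence that *the class of all problems is not tractable*. Their variational notion of stationarity follows from ours up to a polynomial factor, since $\operatorname{dist}(0,Tz)\le\varepsilon$ implies $\langle Fz,z'-z\rangle\ge-\varepsilon\|z'-z\|$ for all $z'\in C$.

**Theorem 3.3.**

1. *Let $\mathcal K\subseteq\mathbb R^2$ be a convex cone containing the nonnegative quadrant. The class of problems with $(c_x,c_y)\in\mathcal K$ almost everywhere is tractable if and only if $\mathcal K\ne\mathbb R^2$.*
2. *The class of problems with $\max\{c_x,c_y\}\ge1$ almost everywhere is not tractable.*

The maximal tractable cones in the first part are thus the half-planes $(1-\nu)c_x+\nu c_y\ge0$ with $\nu\in[0,1]$. The two classical one-sided classes are the endpoints of this family.

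The second part shows that the averaging in (3.1) cannot simply be dropped. Its instances have Lipschitz gradients but discontinuous Hessians.

## 4 Allowing a negative parameter

Cohypomonotonicity tolerates regions in which both players are nonconvex. It too is needed only on balanced pairs.

**Assumption III.** For some $\rho\in(-1/L,0)$, the inequality
$$\langle v-v',z-z'\rangle\ge\rho\|v-v'\|^2$$
holds for all $v\in Tz$ and $v'\in Tz'$ such that $(z-z')-\rho(v-v')$ is balanced.

**Theorem 4.1.** *Suppose that Assumptions I and III hold, that $C$ has diameter at most $D$, and that $\varepsilon\le LD$. Put $L_\rho=3/(|\rho|(1-|\rho|L))$. A deterministic method, given $z^0,\rho,L,D,\Delta,\varepsilon$, finds an $\varepsilon$-stationary point with*
$$\widetilde O\Big(\frac1{1-|\rho|L}\Big(\frac{L_\rho D}{\varepsilon}\Big)^{6}\Big(1+\frac{L_\rho\Delta}{\varepsilon^2}\Big)^{2}\Big)$$
*oracle calls. Here $\widetilde O$ hides a logarithmic factor, and $\Delta$ may be replaced by any upper bound.*

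The method is Algorithm 1 applied to a regularized saddle envelope of $\mathcal L$.

## 5 Constructing examples

The claims in this section are proved in Appendix C. In the first example each player is nonconvex in every direction somewhere.

**Example 3 (alternating shells).** Let $B$ be any matrix, let $\theta(t)=3\sin\big(\tfrac13\log(1+t)\big)$, and set
$$\varphi(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\langle x,By\rangle+\int_0^{\|z\|}t\,\theta(t)\,dt .$$
Constrain both players to centered balls of radius at least $e^{15}$. In every dimension:

1. Assumption II holds with $\mu=1/2$ and $L\le5+\|B\|$.
2. We have $\nabla^2_{xx}\varphi\prec0$ where $\theta(\|z\|)<-2$, and $\nabla^2_{yy}\varphi\succ0$ where $\theta(\|z\|)>2$. Both regions meet the interior of $C$.
3. For $B=0$, the weak MVI fails for every $\rho$.

**Example 4 (limit cycles without a weak Minty point).** For a sufficiently large $\ell$, let $\varphi(x,y)=xy+\psi_1(x)-\psi_2(y)$ on $[-30\ell,30\ell]^2$. Here $\psi_1,\psi_2$ are even, continuously differentiable and piecewise quadratic, with
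$$\psi_1''(t)=\begin{cases}1,&1<|t|<\ell,\\-\tfrac12,&\text{otherwise},\end{cases}\qquad\psi_2''(t)=\begin{cases}-\tfrac15,&|t|<\ell,\\ \tfrac52,&\text{otherwise}.\end{cases}$$

1. Assumption III holds with $\rho=-1/3$ and $L<3$.
2. Every trajectory of $\dot z=-Fz$ that starts in a punctured neighborhood of the origin approaches a periodic orbit.
3. The weak MVI, and hence comonotonicity, fails for every $\rho$.

## 6 Conclusion

Smooth constrained minimax problems on bounded domains have dimension-free polynomial complexity whenever the players cannot both be nonconvex on average. The guarantee comes from lengthening a trajectory along which the players move in opposite time directions.

We have not shown that the exponents are optimal, and we make no claim about practical speed. We also do not know whether a single-point method such as extragradient always converges under Assumption II. A further question is whether the second part of Theorem 3.3 remains true for payoffs with Lipschitz Hessians.

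## References

- A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
- I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- K. Astala, D. Faraco, L. Székelyhidi Jr. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 7, 2008.
- H. Attouch, R. J.-B. Wets. A convergence theory for saddle functions. *Trans. Amer. Math. Soc.* 280, 1983.
- M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- R. K. Brayton, J. K. Moser. A theory of nonlinear networks I. *Quart. Appl. Math.* 22, 1964.
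- C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
- W. E, W. Ren, E. Vanden-Eijnden. Minimum action method for the study of rare events. *Comm. Pure Appl. Math.* 57, 2004.
- F. Forni, R. Sepulchre. Differential dissipativity theory for dominance analysis. *IEEE Trans. Automat. Control* 64, 2019.
- B. Grimmer, H. Lu, P. Worah, V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. *Math. Program.* 201, 2023.
- M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5, 1989.
- Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.
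- B. Kirchheim. *Rigidity and Geometry of Microstructures.* Habilitation thesis, Leipzig, 2003.
- M. Y. Li, J. S. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.* 25, 1995.
- T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.
- J. Mallet-Paret, G. R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.* 1, 1988.
- S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
- T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022. arXiv:2302.09831.
- R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A* 104, 1986.
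- T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. *NeurIPS*, 2023.

## A Preliminary results

We write $JF$ for the Jacobian of $F$ and $S(x,y)=(x,-y)$.

**Proof of Lemma 2.1.** At almost every point of $C$, the map $\nabla\varphi$ is differentiable with a symmetric derivative. There the mixed terms cancel, so for $w=(w_x,w_y)$,
$$\langle JF\,w,w\rangle=\langle\nabla_{xx}^2\varphi\,w_x,w_x\rangle-\langle\nabla_{yy}^2\varphi\,w_y,w_y\rangle .$$
Suppose that Assumption II holds. Differentiating it in the direction formed by unit eigenvectors for $c_x$ and $c_y$ gives $c_x+c_y\ge2\mu$.

Conversely, suppose that $c_x+c_y\ge2\mu$. Since $|c_x|,|c_y|\le L$,
$$\langle JF\,w,w\rangle\ge\tfrac{c_x+c_y}2\|w\|^2+\tfrac{c_x-c_y}2\big(\|w_x\|^2-\|w_y\|^2\big)\ge\mu\|w\|^2-L\big|\|w_x\|^2-\|w_y\|^2\big|.$$
Integration along segments gives (2.2) for almost all pairs $z,z'$, and continuity gives it for all pairs. Finally, (2.2) implies Assumption II. ∎

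Let $0<r<1/L$ and $u=(u_x,u_y)$. The map $z\mapsto J_{rA}(u-rFz)$ is an $rL$-contraction of $C$. Denote its fixed point by $P_ru$, and put $G_r=\mathrm{id}-P_r$. The *saddle envelope* is
$$M_r(u):=\Lambda(P_ru;u),\qquad\Lambda(x,y;u):=\mathcal L(x,y)+\tfrac1{2r}\|x-u_x\|^2-\tfrac1{2r}\|y-u_y\|^2 .$$
The following properties are standard, and we include their proofs.

**Lemma A.1.** *Under Assumption I:*

1. *$G_ru/r\in T(P_ru)$, and $P_r$ is $(1-rL)^{-1}$-Lipschitz. If $rL\le1/2$, then $G_r$ is nonexpansive.*
2. *$r\nabla M_r=SG_r$.*
3. *$M_r(x^0,y)-M_r(x,y^0)\le\Delta$ for all $x,y$.*
4. *If $\gamma L\le1/6$, then $\|G_\gamma z-d(z)\|\le\|d(z)\|/5$ for all $z\in C$.*

*Proof.* (1) The first two claims follow from the fixed-point equation and nonexpansiveness of $J_{rA}$. Put $p=P_ru-P_ru'$ and $q=G_ru-G_ru'$. Monotonicity of $A$ gives $\langle p,q\rangle\ge-rL\|p\|^2$. Hence $\|u-u'\|^2=\|p+q\|^2\ge\|q\|^2$ when $rL\le1/2$.

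(2) The function $\Lambda(\cdot\,;u)$ is convex-concave, and $P_ru$ satisfies its optimality conditions, so $P_ru$ is a saddle point. With $(x,y)=P_ru$ and $(x',y')=P_ru'$, the saddle inequalities give
$$\Lambda(x',y;u')-\Lambda(x',y;u)\le M_r(u')-M_r(u)\le\Lambda(x,y';u')-\Lambda(x,y';u).$$
Since $P_r$ is Lipschitz, both bounds equal $r^{-1}\langle SG_ru,u'-u\rangle+O(\|u'-u\|^2)$.

(3) Testing the saddle inequalities at $x^0$ and $y^0$ gives $M_r(x^0,y)\le\sup\mathcal L(x^0,\cdot)$ and $M_r(x,y^0)\ge\inf\mathcal L(\cdot,y^0)$.

(4) We have $\|P_\gamma z-\hat z\|\le\gamma L\|P_\gamma z-z\|\le\frac16(\|P_\gamma z-\hat z\|+\|d(z)\|)$. ∎

**Lemma A.2.** *Suppose that the weak MVI holds at $z^\star$ for some $\rho$. Let $z'$ be a zero of $F$ at which $F$ is differentiable and near which $A\equiv\{0\}$. Then $JF(z')^\top(z'-z^\star)=0$. In particular, $JF$ is invertible at no more than one such zero.*

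*Proof.* At $z=z'+tw$, the weak MVI reads $t\langle JF(z')w,z'-z^\star\rangle+o(t)\ge0$. This holds for both signs of $t$ and every $w$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

The parameters satisfy $\gamma L\le1/6$ and $\kappa\le1/18$. The first lemma is the only place where Assumption II is used. Note that it pairs the input of each player with the output of the other.

**Lemma B.1.** *Let $z,z'\in C$ and $\beta\in[0,1]$. Write $(\delta x,\delta y)=\delta z=z'-z$ and $(\delta\bar x,\delta\bar y)=\delta\bar z=\delta z-\beta(d(z')-d(z))$. Then*
$$\|\delta y\|\,\|\delta\bar x\|+\|\delta x\|\,\|\delta\bar y\|\le(1-2\beta\kappa)\|\delta z\|^2,\tag{B.1}$$
$$\|\delta\bar x\|\le\|\delta x\|+\tfrac16\|\delta z\|,\qquad\|\delta\bar z\|\le\tfrac76\|\delta z\|.\tag{B.2}$$

*Proof.* The claims hold for $\beta=0$, and their left sides are convex in $\beta$. It therefore suffices to treat $\beta=1$.

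Let $a=\|\delta x\|$, $b=\|\delta y\|$ and $n=\|\delta z\|$. Let $a',b'$ be the norms of the two blocks of $\delta z-\gamma(Fz'-Fz)$. Each proximal map is nonexpansive, so $\|\delta\bar x\|\le a'$ and $\|\delta\bar y\|\le b'$. Moreover,
$$(a'-a)^2+(b'-b)^2\le\gamma^2L^2n^2 .$$
This gives (B.2). Combined with $(a-b)^2\le2(a'-b)^2+2(a'-a)^2$ and the analogous bound for $b'$, it also gives
$$(a'-b)^2+(b'-a)^2\ge(a-b)^2-\gamma^2L^2n^2 .$$
By (2.2) and $2\gamma L|a^2-b^2|\le(a-b)^2+2\gamma^2L^2n^2$,
$$a'^2+b'^2\le(1-2\gamma\mu+3\gamma^2L^2)n^2+(a-b)^2 .$$
Consequently,
$$2(ba'+ab')=n^2+a'^2+b'^2-(a'-b)^2-(b'-a)^2\le2(1-\gamma\mu+2\gamma^2L^2)n^2 .$$
The right side equals $2(1-2\kappa)n^2$. ∎

Define the potential $\Phi:=\sum_{i=1}^NE_i^2$. It is zero for the initial chain.

**Lemma B.2.** *A relaxation step decreases $\Phi$ by at least $\kappa^2\tau^2/3$. A growth step that raises $\beta_s$ by $\delta$ increases $\Phi$ by at most $10\lambda\delta$. Hence $\Phi\le10\lambda N$ at all times.*

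*Proof.* The choice of $t$ ensures that
$$b_{t-1}\le a_t\qquad\text{and}\qquad a_{i+1}\le b_i\quad\text{for }t\le i\le N.\tag{B.3}$$

*Relaxation.* Suppose that node $j$ moves by $\delta z=-\alpha e_j$. Put $E=E_j>\tau$, and let $\omega'$ be the weight of the neighbors of $j$. The mismatch $e_j$ is multiplied by $1-\alpha$. The only other mismatches that change are $e_{j+1}^x$ and $e_{j-1}^y$, when they exist, and they change by $-\delta\bar x$ and $-\delta\bar y$. Thus
$$\Phi_{\rm new}-\Phi\le-(2\alpha-\alpha^2)E^2+2X+\omega'^2\|\delta\bar z\|^2,\tag{B.4}$$
where $X:=\omega'\big(a_{j+1}\|\delta\bar x\|+b_{j-1}\|\delta\bar y\|\big)$. By (B.2), the last term of (B.4) is at most $(\frac76\cdot\frac{18}{17})^2\alpha^2E^2\le2\alpha^2E^2$. We claim that $X\le(1-\kappa)\alpha E^2$.

If $j=t$, then (B.3) and (B.1) give
$$X\le\omega'\big(b_t\|\delta\bar x\|+a_t\|\delta\bar y\|\big)\le\frac{\omega'}{\omega_t}(1-2\beta_t\kappa)\,\alpha E^2 .$$
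For odd $t$, the coefficient of $\alpha E^2$ is at most $1-\kappa$. For even $t$, it is $(1-2\kappa)/(1-\kappa)\le1-\kappa$.

Otherwise $j=s=t+1$ is odd and $E_t\le\tau<E/4$. By (B.3), $a_j\le b_{j-1}\le E/4$ and $a_{j+1}\le E$. Now (B.2) gives
$$X\le E\big(\tfrac14+\tfrac16\big)\alpha E+\tfrac E4\cdot\tfrac76\alpha E=\tfrac{17}{24}\alpha E^2 .$$
This proves the claim. The right side of (B.4) is therefore at most $(-2\alpha\kappa+3\alpha^2)E^2=-\kappa^2E^2/3$.

*Growth.* Here $E_t\le\tau$ and $E_s\le4\tau$. By (B.3), $b_{s-1}\le\tau$ and $a_{s+1}\le4\tau$, whether $s=t$ or $s=t+1$. Raising $\beta_s$ by $\delta$ changes only $(e^x_{s+1},e^y_{s-1})$, and it changes this vector by at most $\delta\|d_s\|\le\tau$ in norm. Hence $\Phi$ increases by at most
$$2\sqrt{17}\,\tau\delta\|d_s\|+\delta^2\|d_s\|^2\le10\lambda\delta .$$

After an insertion, the old node $s$ has zero mismatch. Its former $x$-mismatch belongs to the new left node, and its former $y$-mismatch to the new right node. The other blocks of the new mismatches are zero. Both new nodes have odd index, and all remaining nodes keep their mismatch and parity. An insertion therefore leaves $\Phi$ unchanged and preserves $\beta_i=1$ for even $i$.

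Finally, all increments made so far sum to at most $\sum_i\beta_i\le N$. ∎

The next lemma uses the zero-sum structure and does not need Assumption II.

**Lemma B.3.** *Every chain satisfies $\sum_{i=1}^N\|d_i\|^2\le400\gamma\Delta+2.4\cdot10^5\,\Phi$.*

*Proof.* Let $V=\gamma M_\gamma$. By Lemma A.1, $\nabla V=SG_\gamma$ is $1$-Lipschitz, and
$$\|G_\gamma z_i-d_i\|\le\|d_i\|/4 .\tag{B.5}$$
Put
$$W^2=\sum_i\|d_i\|^2,\qquad U^2=\sum_i\beta_i\|d_i\|^2,\qquad R^2=\sum_i\|e_i\|^2 .$$
Define $p_i=(x_i,\bar y_i)$ and $q_i=(\bar x_i,y_i)$, together with $q_0=(x^0,\bar y_1)$ and $p_{N+1}=(\bar x_N,y^0)$. For $1\le i\le N+1$,
$$r_i:=p_i-q_{i-1}=(e_i^x,-e_{i-1}^y),$$
where $e_0^y=0$ and $e^x_{N+1}=0$. Hence $\sum_i\|r_i\|^2=R^2$.

*Step 1: comparing $W$ and $U$.* For each odd $i$, choose an even neighbor $i'$, and let $r_{(i)}$ be the vector $r_j$ of the link between them. Then $\|z_i-z_{i'}\|\le\beta_i\|d_i\|+\|d_{i'}\|+\|r_{(i)}\|$. By (B.5) and nonexpansiveness of $G_\gamma$,
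$$\|d_i\|\le3\|d_{i'}\|+\tfrac43\beta_i\|d_i\|+\tfrac43\|r_{(i)}\| .$$
Each even node is chosen at most twice, and each link at most once. Including the even nodes themselves, the triangle and Cauchy–Schwarz inequalities give
$$W\le\sqrt{19+\tfrac{16}9}\;U+\tfrac43R\le5U+2R.\tag{B.6}$$

*Step 2: telescoping.* Apply the $1$-smoothness of $V$ at $z_i$ to both $p_i$ and $q_i$. With (B.5), this gives
$$V(p_i)-V(q_i)\ge\beta_i\langle G_\gamma z_i,d_i\rangle-\tfrac12\beta_i^2\|d_i\|^2\ge\tfrac14\beta_i\|d_i\|^2 .$$
Both $\|\nabla V(p_i)\|$ and $\|\nabla V(q_i)\|$ are at most $\frac94\|d_i\|$. Expand $V$ at $p_i$ for the links $i\le N$, and at $q_N$ for the last link. Then (B.6) gives
$$\sum_{i=1}^{N+1}\big(V(p_i)-V(q_{i-1})\big)\le\tfrac94\sqrt2\,WR+\tfrac12R^2\le16UR+7R^2 .$$
By Lemma A.1(3), $V(q_0)-V(p_{N+1})\le\gamma\Delta$. Combining these three estimates,
$$\tfrac14U^2\le\gamma\Delta+16UR+7R^2\le\gamma\Delta+\tfrac18U^2+519R^2 .$$
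Thus $W^2\le50U^2+8R^2\le400\gamma\Delta+207608R^2$. The claim follows from $R^2\le(18/17)^2\Phi$. ∎

**Proof of Theorem 3.1.** Consider an iteration in which the stopping test fails, so that $W^2=\sum_i\|d_i\|^2>N\eta^2$. Lemmas B.2 and B.3 give
$$W^2\le400\gamma\Delta+0.24\,N\eta^2\le400\gamma\Delta+\tfrac12W^2 .$$
With $Q:=800\gamma\Delta/\eta^2=O(L^2\Delta/(\mu\varepsilon^2))$, it follows that
$$N\le Q,\qquad\|d_s\|^2\le Q\eta^2,\qquad\tau\ge\tau_0:=\frac{\lambda}{\eta\sqrt Q}.\tag{B.7}$$
In particular, all increments of the $\beta_i$ sum to at most $Q$.

At most $Q$ growth steps end with an insertion. Every other growth step raises $\beta_s$ by $\lambda/\|d_s\|^2\ge10^{-7}/Q$. There are therefore $O(Q^2)$ growth steps, and together they add at most $10\lambda Q$ to $\Phi$.

Each relaxation removes at least $\kappa^2\tau_0^2/3$ from $\Phi$, so there are $O(Q^2/\kappa^2)$ relaxations. Since $\kappa=\mu^2/(18L^2)$, this is the stated bound.

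At termination, $d_i/\gamma+F\hat z_i-Fz_i$ belongs to $T\hat z_i$. Its norm is at most $(1/\gamma+L)\eta\le7\varepsilon/12$. ∎

**Lemma B.4 (inexact evaluations).** *Theorem 3.1 remains valid if the algorithm uses, in place of $F$, a map $\tilde F$ with $\|\tilde F-F\|\le\sigma$ on $C$, where*
$$\gamma\sigma\le\min\{\eta/24,\ \kappa^2\tau_0/60\}.$$

*Proof.* Define all chain quantities using the computed residuals. These differ from the exact residuals by at most $\gamma\sigma$. While the stopping test fails, Lemma A.1(4) gives
$$\|G_\gamma z_i-d_i\|\le\tfrac15\|d_i\|+\tfrac65\gamma\sigma\le\tfrac14\|d_i\| .$$
So (B.5), and with it Lemma B.3, still holds. Hence $\Phi\le10\lambda N$ at the start of an iteration again implies (B.7).

The analysis of growth steps is unchanged. In a relaxation step, $\delta\bar z$ has an additional error of norm at most $2\gamma\sigma$. Without this error, the new vector $(a_{j+1},b_{j-1})$ would have norm at most $2E$. Since $E>\tau_0$, the error adds at most $8\gamma\sigma E+4\gamma^2\sigma^2\le\kappa^2E^2/6$ to (B.4).

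Each relaxation therefore decreases $\Phi$ by at least $\kappa^2\tau_0^2/6$. The invariant $\Phi\le10\lambda N$ persists by induction, and the count above changes by at most a factor of two. The final residual is at most $7\varepsilon/12+\sigma\le\varepsilon$. ∎

### B.2 Proof of Theorem 3.2

Let $\mu=\varepsilon/(2D)$ and add
$$\tfrac\mu2\big(\|x-x^0\|^2-\|y-y^0\|^2\big)\tag{B.8}$$
to $\varphi$. This raises both curvatures by $\mu$ and does not increase $\Delta$. The new Lipschitz constant is $L'=L+\mu\le2L$. An $\varepsilon/2$-stationary point of the new problem is $\varepsilon$-stationary for the original one. Theorem 3.1 now proves the last sentence of Theorem 3.2.

Under (3.1), the pairs $(\mathbb Ec_x,\mathbb Ec_y)$ of the original problem form a convex set that misses the open negative quadrant. Separating the two sets gives $\nu\in[0,1]$ with $\mathbb E[(1-\nu)c_x+\nu c_y]\ge0$ for every density. Hence $(1-\nu)c_x+\nu c_y\ge0$ almost everywhere. After adding (B.8), this quantity is at least $\mu$.

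Let $K=\lceil4L'/\mu\rceil=O(LD/\varepsilon)$. Some $\nu'\in\{1/K,\dots,(K-1)/K\}$ lies within $1/K$ of $\nu$. For this value, the regularized problem satisfies
$$(1-\nu')c_x+\nu'c_y\ge\mu-2L'/K\ge\mu/2 .$$
Substitute $x=\sqrt{1-\nu'}\,\xi$ and $y=\sqrt{\nu'}\,\zeta$. By Lemma 2.1, the problem in $(\xi,\zeta)$ satisfies Assumption II with margin $\mu/4$. Its Lipschitz constant is at most $L'$, its gap is unchanged, and its proximal maps are rescaled proximal maps of $g$ and $h$.

Undoing the substitution multiplies residuals by at most $\sqrt K$, so accuracy $\varepsilon/(2\sqrt K)$ suffices. By Theorem 3.1, this takes $O(K^8(1+L\Delta/\varepsilon^2)^2)$ calls.

Finally, interleave the runs for all $K-1$ values of $\nu'$ and stop when one returns. The stopping test certifies stationarity whether or not Assumption II holds for that run. ∎

### B.3 Proof of Theorem 3.3

(1) A convex cone other than $\mathbb R^2$ lies in a closed half-plane through the origin. If it contains the nonnegative quadrant, this half-plane has the form $(1-\nu)c_x+\nu c_y\ge0$ with $\nu\in[0,1]$. Then (3.1) holds, and Theorem 3.2 applies with $D=\sqrt{2m}$. The case $\mathcal K=\mathbb R^2$ is the cited lower bound.

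(2) We use the following standard realization of laminates (Kirchheim, 2003, Ch. 3; Astala et al., 2008, Sect. 2). A *splitting* replaces a symmetric matrix $H$ by the two matrices $H+t_1ww^\top$ and $H-t_2ww^\top$, where $t_1,t_2>0$.

> Suppose that a finite set $\mathcal H$ is obtained from $\{0\}$ by repeated splitting. Then for every $\delta>0$ there is a function $\chi$ on the cube, with Lipschitz gradient, such that $\|\nabla\chi\|\le\delta$ everywhere and $\operatorname{dist}(\nabla^2\chi,\mathcal H)\le\delta$ almost everywhere.

For a matrix $H$, define the deficits $\xi_i=3-H_{x_ix_i}$ and $\zeta_j=3+H_{y_jy_j}$. At $H=0$, all $2m$ deficits equal $3$.

Whenever $\xi_i>0$ and $\zeta_j>0$ for some $i,j$, let $w$ be the sum of the coordinate vectors of $x_i$ and $y_j$, and split with $t_1=\xi_i$ and $t_2=\zeta_j$. In each resulting matrix, one of these two deficits is zero and the other is their former sum. The other deficits are unchanged, and the blocks $H_{xx}$ and $H_{yy}$ remain diagonal.

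Every branch stops after fewer than $2m$ splittings, at a matrix with $H_{xx}=3I$ or $H_{yy}=-3I$. The deficits are nonnegative and sum to $6m$, so all these matrices have norm $O(m^2)$.

Now take an arbitrary problem, with $L\ge1$ without loss of generality. Choose $\chi$ as above with $\delta=\min\{1,\varepsilon/(2L)\}$. The payoff $\varphi+L\chi$ has $\max\{c_x,c_y\}\ge L\ge1$ almost everywhere. Its gradient is $O(m^2L)$-Lipschitz, and its gap is at most $\Delta+\varepsilon\sqrt{2m}$. Its $\varepsilon/2$-stationary points are $\varepsilon$-stationary for $\varphi$.

The function $\chi$ depends only on $m$, $L$ and $\varepsilon$, so one query to $\varphi$ simulates one query to $\varphi+L\chi$. Tractability of the class in (2) would therefore imply tractability of the class of all problems. ∎

### B.4 Proof of Theorem 4.1

Let $r=-\rho$ and $\mu=\varepsilon/(8D)$, so that $r\mu\le1/8$. Consider the unconstrained problem whose payoff is $M_r$ plus (B.8). By Lemma A.1, its gap is at most $\Delta$, and its operator is
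$$F'u=v(u)+\mu(u-z^0),\qquad v(u):=G_ru/r\in T(P_ru).$$
The same lemma shows that $F'$ is $L_\rho$-Lipschitz.

Write $z=P_ru$ and $v=v(u)$, so that $u=z-\rho v$, and likewise for $u'$. If $u-u'$ is balanced, Assumption III gives
$$\langle v-v',u-u'\rangle=\langle v-v',z-z'\rangle-\rho\|v-v'\|^2\ge0 .$$
Hence $F'$ satisfies Assumption II with margin $\mu$.

To evaluate $v(u)$, iterate $w_{k+1}=J_{rA}(u-rFw_k)$ from $w_0=z^0$. Then $\|w_k-P_ru\|\le(rL)^kD$. Therefore
$$v_k:=(u-w_{k+1})/r+Fw_{k+1}-Fw_k\in Tw_{k+1},\qquad\|v_k-v(u)\|\le3(rL)^kD/r.\tag{B.9}$$
The accuracy required by Lemma B.4 thus costs $\widetilde O((1-rL)^{-1})$ calls per evaluation. Within the stated budget, Algorithm 1 finds $u$ with $\|F'u\|\le\varepsilon/4$.

Since $\|u-z^0\|\le D+r\|v(u)\|$, we obtain
$$\|v(u)\|\le\tfrac14\varepsilon+\tfrac18\varepsilon+\tfrac18\|v(u)\|,$$
and so $\|v(u)\|\le\varepsilon/2$. One more application of (B.9), with error at most $\varepsilon/2$, yields an $\varepsilon$-stationary point $w_{k+1}$. ∎

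## C Proofs for the examples

### C.1 Properties of Example 3

Put $t=\|z\|$. For $z\ne0$, the Hessian of the integral term is
$$\theta(t)I+t\theta'(t)\,zz^\top/t^2,\qquad\text{where }|t\theta'(t)|\le1 .$$
This gives $L\le5+\|B\|$, as well as
$$c_x\ge1+\theta(t)-\|x\|^2/t^2,\qquad c_y\ge1-\theta(t)-\|y\|^2/t^2 .$$
Thus $c_x+c_y\ge1$, and Lemma 2.1 proves (1). Similarly, $\nabla^2_{xx}\varphi\preceq(2+\theta)I$ and $\nabla^2_{yy}\varphi\succeq(\theta-2)I$. Since $\theta$ attains both $3$ and $-3$ on $(0,e^{15})$, this proves (2).

For $B=0$ we have $Fz=((1+\theta)x,(1-\theta)y)$ and $JF(0)=I$. By Lemma A.2, a weak Minty point would have to be the origin. Choose $z'=(x',0)$ in the interior of $C$ with $\theta(\|x'\|)=-1$. Then $Fz'=0$, while
$$JF(z')^\top z'=\|x'\|\,\theta'(\|x'\|)\,z'\ne0 .$$
This contradicts Lemma A.2 and proves (3). ∎

### C.2 Properties of Example 4

(1) Almost everywhere,
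$$JF=\begin{pmatrix}a&1\\-1&b\end{pmatrix},\qquad a\in\{-\tfrac12,1\},\quad b\in\{-\tfrac15,\tfrac52\}.$$
Its norm is $\sqrt{1+(a+b)^2/4}+|a-b|/2\le\sqrt2+3/2<3$.

Let $r=1/3$. The map $P_r$ is piecewise affine. On a piece mapped into the interior of the box,
$$\operatorname{tr}JG_r=2-\operatorname{tr}(I+rJF)^{-1}=\frac{r\big(a+b+\frac23(ab+1)\big)}{\det(I+rJF)} .$$
This is positive for all four pairs $(a,b)$. On a piece mapped into an edge, $\operatorname{tr}JP_r$ equals $(1+ra)^{-1}$ or $(1+rb)^{-1}$, both of which are at most $6/5$. On a piece mapped to a vertex, it is zero. So $\operatorname{tr}JG_r\ge0$ almost everywhere.

For the payoff $M_r$, the sum $c_x+c_y$ equals $r^{-1}\operatorname{tr}JG_r$. By Lemma 2.1, $G_r$ is monotone on balanced pairs. For $v\in Tz$ we have $G_r(z+rv)=rv$, so this is exactly Assumption III.

(2) On $[-\ell,\ell]^2$, the operator $F$ differs by at most $3/2$ from the linear map with matrix
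$$\begin{pmatrix}1&1\\-1&-1/5\end{pmatrix},$$
whose trace and determinant are positive. A quadratic Lyapunov function for this matrix gives a forward-invariant ellipse whose size does not depend on $\ell$. Take $\ell\ge2$ large enough that the square contains it.

A zero of $F$ in the square satisfies $y=-5x$ and $\psi_1'(x)=5x$. Since $|\psi_1'(x)|\le|x|$, the origin is the only one. The origin is repelling, because the symmetric part of $JF(0)$ is negative definite. The claim now follows from the Poincaré–Bendixson theorem.

(3) Direct substitution shows that $(25.8\ell-15,\ 11.4\ell-6)$ is a second zero of $F$ in the interior of the box. The determinant of $JF$ is $-1/4$ there and $11/10$ at the origin. Lemma A.2 therefore excludes the weak MVI for every $\rho$. ∎
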